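# A Convexity Proof of Local Convergence of Heavy-Ball-Based Hard Thresholding Pursuit for Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the local convergence theorem of Li, Zhou, Sun and Tang for Heavy-Ball-Based Hard Thresholding Pursuit in sparse phase retrieval. The theorem concerns a fixed real $s$-sparse signal in dimension $n\ge 3s$, at least $Cs\log(n/s)$ Gaussian measurements, and a sparse initial point with relative error at most $1/8$. We keep its restricted isometry conditions on the stepsize and momentum, and obtain its exact rate. The proof treats the error caused by wrong signs as a subgradient of a convex function, which only has to be bounded in finitely many fixed directions. This replaces a uniform concentration lemma that the original proof imports and that fails with the constant stated there. Stability under small noise and finite termination for exact data follow in a few lines.

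**Keywords:** sparse phase retrieval; Heavy-Ball method; Hard Thresholding Pursuit; restricted isometry property; convexity

**MSC:** 90C26; 65K05; 49M37

## 1. Introduction

Sparse phase retrieval asks for a vector $x\in\mathbb R^n$ with at most $s$ nonzero entries, given only the magnitudes
$$y=|Ax|,\qquad A:=\frac1{\sqrt m}[a_1\ \cdots\ a_m]^T\in\mathbb R^{m\times n}.$$
Such data arise in optical imaging [1] and determine $x$ at best up to sign. Algorithms for phase retrieval include convex relaxations such as PhaseLift [2] and, for sparse signals, nonconvex iterations such as SPARTA [3] and CoPRAM [4].

Several nonconvex methods come from compressed sensing. Foucart [5] introduced Hard Thresholding Pursuit for linear measurements, and Cai, Li, Lu and You [6] adapted it to magnitudes. Sun, Zhou, Zhao and Meng [7] added a Heavy-Ball term in the linear case. Li, Zhou, Sun and Tang [8] combined the two modifications in the algorithm SPR-HBHTP. Their main result [8, Theorem 1] asserts local linear convergence with an explicit rate.

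The difference from compressed sensing is that the signs of $Ax$ are guessed from the current iterate $z$. This produces the error
$$r(z):=|Ax|\odot\operatorname{sgn}(Az)-Ax. \tag{1}$$
The main difficulty is to control this discontinuous function uniformly in $z$. Zhang, Zhou, Liang and Chi [9] and Soltanolkotabi [10] replace indicators of wrong signs by Lipschitz majorants and prove uniform concentration for these. Hand, Leong and Voroninski [11] use matrix concentration for pseudo-Lipschitz functions in the nonsparse problem. Chen and Maleki [12] analyze iterative hard thresholding through the restricted approximate invertibility condition, a bound on sparse projections of the gradient error. The proof in [8] quotes from [6] a uniform estimate that bounds $\|r(z)\|_2$. As stated in [8], that estimate is false (Remark 2), and its constant enters the claimed rate.

In this paper we prove [8, Theorem 1] with the same radius, parameter range and rate. We observe that $A^Tr(z)$ is a subgradient at $z$ of the nonnegative convex function
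$$F(w):=\langle |Ax|,|Aw|\rangle-\langle Ax,Aw\rangle. \tag{2}$$
An upper bound for $F$ therefore bounds the sign error, and on a polytope it is enough to bound $F$ at the vertices. The probabilistic part of the proof becomes one scalar Chernoff bound and one union bound. It needs no smoothing of indicators and no estimate of how a random function varies between net points. No lemma of [6,8], or any other uniform concentration theorem, is used.

The use of convexity to pass from pointwise control to control of suprema and subgradients is classical; see [13, Theorems 10.8 and 24.5] and, in statistics, [14]. Our contribution is its application to (2), at all small scales simultaneously. The deterministic analysis of one iteration is a condensed form of the arguments in [5,7,8].

Section 2 fixes notation and recalls the algorithm. Section 3 contains the proofs, and Section 4 concludes.

## 2. Preliminary and Algorithm

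### 2.1. Notations

Throughout, $a_1,\dots,a_m$ are independent standard Gaussian vectors in $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm. As in [8], where $s$ is much smaller than $n$ and isometry constants of order $3s$ are used, we take $3s\le n$.

The product $\odot$, the absolute value and $\operatorname{sgn}$ act entrywise, with $\operatorname{sgn}0=0$. The vector $w_\Omega$ agrees with $w$ on $\Omega$ and vanishes elsewhere. The operator $H_s$ retains $s$ entries of largest modulus, with ties broken arbitrarily. We write $\operatorname{dist}(z,x):=\min\{\|z-x\|,\|z+x\|\}$.

The restricted isometry constant $\delta_j$ is the least number such that $\big|\|Aw\|^2-\|w\|^2\big|\le\delta_j\|w\|^2$ for all $j$-sparse $w$. Thus the principal submatrices of $E:=I-A^TA$ of order at most $j$ have norm at most $\delta_j$, and
$$\|(Ew)_\Omega\|\le\delta_j\|w\|\qquad\text{if }|\Omega\cup\operatorname{supp}w|\le j. \tag{3}$$
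For $\lambda_0\in(0,1/8]$, the constant used in [8] is
$$\theta:=\frac{2}{1-\lambda_0}\Big(10^{-3}+\lambda_0\sqrt{21/20}\Big).$$

### 2.2. The Algorithm

**Algorithm 1** (SPR-HBHTP [8]). Take $\alpha>0$, $\beta\ge0$ and an $s$-sparse vector $x^0$, and set $x^1=x^0$. For $k\ge1$, compute
$$
\begin{aligned}
y^{k+1}&=y\odot\operatorname{sgn}(Ax^k),\\
u^k&=x^k+\alpha A^T(y^{k+1}-Ax^k)+\beta(x^k-x^{k-1}),\\
S^{k+1}&=\operatorname{supp}H_s(u^k),\\
x^{k+1}&=\arg\min\{\|Az-y^{k+1}\|:\operatorname{supp}z\subseteq S^{k+1}\}.
\end{aligned}
$$
In [8], $x^0$ is an $s$-sparse spectral estimate. Here it may depend on $A$ in any way.

## 3. Convergence Analysis

We begin with two standard facts and include their proofs. Nets of the following kind appear, for example, in [15].

**Lemma 1.** *Let $\rho:=1.501$. There is a set $\mathcal N$ of unit vectors in $\mathbb R^n$ with $\log|\mathcal N|\le18s\log(n/s)$ such that every $3s$-sparse vector of norm at most $3/2$ lies in $\rho\operatorname{conv}\mathcal N$.*

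**Proof of Lemma 1.** In each coordinate subspace of dimension $3s$, take a maximal $0.02$-separated subset of the unit sphere. By comparison of volumes it has at most $101^{3s}$ points. Every unit vector of the subspace has inner product at least $1-0.02^2/2=0.9998$ with one of them. By the separation theorem, their convex hull contains the ball of radius $0.9998>3/(2\rho)$ in that subspace.

Let $\mathcal N$ be the union of these sets. Since $n/s\ge3$,
$$|\mathcal N|\le\binom n{3s}101^{3s}\le(92n/s)^{3s}\le(n/s)^{18s}.\qquad\square$$

**Lemma 2.** *Let $X_1,\dots,X_m$ be independent copies of $X$, where $0\le X\le G^2$ and $G$ is standard normal. For $0<\varepsilon\le1$,*
$$\mathbb P\Big(\frac1m\sum_iX_i>\mathbb EX+\varepsilon\Big)\le e^{-\varepsilon^2m/36}.$$

**Proof of Lemma 2.** We have $e^t\le1+t+t^2e^t/2$ for $t\ge0$, and $\mathbb E[G^4e^{G^2/4}]=12\sqrt2<18$. Hence $\mathbb Ee^{\sigma X}\le\exp(\sigma\mathbb EX+9\sigma^2)$ for $0<\sigma\le1/4$. Apply Markov's inequality to $\exp(\sigma\sum_iX_i)$ with $\sigma=\varepsilon/18$. $\square$

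The next lemma is the main step. It takes the place of [8, Lemmas 5 and 6].

**Lemma 3.** *There are universal constants $C,c>0$ with the following property. Fix $x\in\mathbb R^n$ and $\lambda_0\in(0,1/8]$, and let $m\ge Cs\log(n/s)$. With probability at least $1-e^{-cm}$,*
$$\|(A^Tr(z))_\Omega\|\le\theta\|z-x\| \tag{4}$$
*for all $z$ and $\Omega$ such that $\|z-x\|\le\lambda_0\|x\|$, $\operatorname{supp}(z-x)\subseteq\Omega$ and $|\Omega|\le3s$.*

**Proof of Lemma 3.** Since $r(x)=0$, the cases $x=0$ and $z=x$ are trivial. By scaling, assume $\|x\|=1$.

*Step 1: the subgradient inequality.* The function $F$ in (2) is convex and nonnegative. By (1), $\langle r(z),Aw\rangle\le F(w)$ for every $w$, with equality at $w=z$. Therefore, for all $z$ and $u$,
$$\langle A^Tr(z),u\rangle\le F(z+u)-F(z)\le F(z+u). \tag{5}$$

*Step 2: one direction.* Put $t_0:=\rho\lambda_0<0.2$. For a fixed unit vector $v$, let
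$$Z_v:=\frac1m\sum_{i=1}^m\langle a_i,v\rangle^2\,\mathbf 1\{\langle a_i,x\rangle\langle a_i,x+t_0v\rangle<0\}.$$
Real numbers $\mu,\nu$ satisfy $|\mu\nu|-\mu\nu\le\frac12(\mu-\nu)^2\mathbf 1\{\mu\nu<0\}$. Apply this with $\mu=\langle a_i,x\rangle$ and $\nu=\langle a_i,x+tv\rangle$. Since $\nu$ is affine in $t$ and equals $\mu$ at $t=0$, opposite signs at some $t\in[0,t_0]$ imply opposite signs at $t_0$. Thus
$$F(x+tv)\le\tfrac12t^2Z_v\qquad\text{for all }0\le t\le t_0. \tag{6}$$

To bound $\mathbb EZ_v$, project $a_i$ onto a plane containing $x$ and $v$. The projection has a uniform direction and an independent length $R$, with $\mathbb ER^2=2$ and $\langle a_i,v\rangle^2\le R^2$. The indicator depends only on the direction. Its mean is $\varphi/\pi$, where $\varphi\le\arcsin t_0$ is the angle between $x$ and $x+t_0v$. Since $\arcsin t\le1.007t$ on $[0,0.2]$,
$$\rho^2\,\mathbb EZ_v\le\frac2\pi\,1.007\rho^3\lambda_0\le2.17\lambda_0 .$$
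On the other hand,
$$\theta\ge(1+\lambda_0)(0.002+2.049\lambda_0)\ge2.17\lambda_0+0.0002+2(\lambda_0-0.03)^2.$$
Lemma 2 with $\varepsilon=10^{-5}$ therefore gives $\mathbb P(\rho^2Z_v>\theta)\le e^{-2cm}$, where $c:=\varepsilon^2/72$.

*Step 3: all directions.* Take $C:=18/c$. By Lemma 1 and a union bound, with probability at least $1-e^{-cm}$ we have $\rho^2Z_v\le\theta$ for all $v\in\mathcal N$. Assume this holds.

Let $z,\Omega$ be as in the statement, with $\ell:=\|z-x\|>0$. Let $u$ be any vector supported in $\Omega$ with $\|u\|=\ell/2$. Then $z+u-x$ is $3s$-sparse and has norm at most $3\ell/2$. By Lemma 1, $z+u$ is a convex combination of the points $x+\rho\ell v$, $v\in\mathcal N$. As $\rho\ell\le t_0$, inequality (5), convexity and (6) give
$$\langle A^Tr(z),u\rangle\le F(z+u)\le\max_{v\in\mathcal N}F(x+\rho\ell v)\le\tfrac12\theta\ell^2 .$$
The maximum of the left side over $u$ is $\frac\ell2\|(A^Tr(z))_\Omega\|$, which proves (4). $\square$

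To state the theorem, suppose $\delta_{3s}<1$ and set
$$\eta:=\frac{\sqrt2}{\sqrt{1-\delta_{2s}^2}},\qquad q:=\delta_{3s}+\theta\sqrt{1+\delta_{2s}},\qquad M:=\frac1\eta\Big(1-\frac{\theta\sqrt{1+\delta_s}}{1-\delta_{2s}}\Big).$$
In this notation, the conditions on $\alpha$ and $\beta$ in [8, (13) and (14)] are
$$0\le\beta<\frac{1+M}{1+q}-1,\qquad\frac{1+2\beta-M}{1-q}<\alpha<\frac{1+M}{1+q}, \tag{7}$$
and the constants in [8, (17)] are
$$b:=\eta\big(|1-\alpha+\beta|+\alpha q\big)+\frac{\theta\sqrt{1+\delta_s}}{1-\delta_{2s}},\qquad\tau:=\frac{b+\sqrt{b^2+4\eta\beta}}2 .$$

**Theorem 1** (Local convergence). *Fix an $s$-sparse $x\in\mathbb R^n$ and $\lambda_0\in(0,1/8]$. Let $m\ge Cs\log(n/s)$, with $C,c$ as in Lemma 3. With probability at least $1-e^{-cm}$, the following holds. Whenever $\delta_{3s}<1$, the parameters satisfy (7), and $x^0$ is $s$-sparse with $\operatorname{dist}(x^0,x)\le\lambda_0\|x\|$, we have $\tau<1$, and Algorithm 1 with $y=|Ax|$ satisfies*
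$$\operatorname{dist}(x^{k+1},x)\le\tau^k\min_{\pm}\big(\|x^1\pm x\|+(\tau-b)\|x^0\pm x\|\big)\qquad\text{for all }k\ge0. \tag{8}$$

**Proof of Theorem 1.** Work on the event of Lemma 3. Replacing $(x,z)$ by $(-x,-z)$ only changes the sign of (1), so on this event the lemma also holds for $-x$. We may thus assume $\operatorname{dist}(x^0,x)=\|x^0-x\|$. Write $h^k:=x^k-x$ and $d_k:=\|h^k\|$. Since $x^1=x^0$ and $\tau\ge b$, the minimum in (8) equals $d_1+(\tau-b)d_0$.

*Step 1: the parameters.* The first condition in (7) gives $q<M<1$. The second then says that
$$|1-\alpha+\beta|+\alpha q+\beta=\max\{1+2\beta-\alpha(1-q),\ \alpha(1+q)-1\}<M .$$
Multiplying by $\eta$ gives $b+\eta\beta<1$. The polynomial $t^2-bt-\eta\beta$ is therefore positive at $1$. It is nonpositive on $[0,\tau]$, so $\tau<1$.

*Step 2: one iteration.* Fix $k\ge1$ and put
$$S:=\operatorname{supp}x,\qquad T:=S^{k+1},\qquad P:=\|x_{S\setminus T}\|,\qquad g:=A^T(y^{k+1}-Ax).$$
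The choice of $T$ gives $\|u^k_{S\setminus T}\|\le\|u^k_{T\setminus S}\|=\|(u^k-x)_{T\setminus S}\|$. Hence
$$P\le\|(u^k-x)_{S\setminus T}\|+\|(u^k-x)_{T\setminus S}\|\le\sqrt2\,\|(u^k-x)_{S\cup T}\|.$$
Since $u^k-x=(1-\alpha+\beta)h^k+\alpha Eh^k-\beta h^{k-1}+\alpha g$, inequality (3) yields
$$P\le\sqrt2\Big[(|1-\alpha+\beta|+\alpha\delta_{3s})d_k+\beta d_{k-1}+\alpha\|g_{S\cup T}\|\Big]. \tag{9}$$

The normal equations for $x^{k+1}$ read $(A^TAh^{k+1})_T=g_T$. Consequently,
$$h^{k+1}=(Eh^{k+1})_T-x_{S\setminus T}+g_T .$$
The first two terms have disjoint supports, so (3) gives $d_{k+1}\le f(d_{k+1})+\|g_T\|$ with $f(t):=(\delta_{2s}^2t^2+P^2)^{1/2}$. The function $f$ is $\delta_{2s}$-Lipschitz and fixes $t_*:=\eta P/\sqrt2$. Thus either $d_{k+1}\le t_*$, or $d_{k+1}-t_*\le\delta_{2s}(d_{k+1}-t_*)+\|g_T\|$. In both cases,
$$d_{k+1}\le\frac{\eta P}{\sqrt2}+\frac{\|g_T\|}{1-\delta_{2s}}. \tag{10}$$

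*Step 3: induction.* Suppose $d_{k-1},d_k\le\lambda_0\|x\|$, as is true for $k=1$. We have $g=A^Tr(x^k)$, so Lemma 3 with $\Omega=S\cup T\cup\operatorname{supp}x^k$ gives $\|g_T\|\le\|g_{S\cup T}\|\le\theta d_k$. By (9) and (10),
$$d_{k+1}\le bd_k+\eta\beta d_{k-1}. \tag{11}$$
Step 1 now shows that $d_{k+1}\le\lambda_0\|x\|$, so (11) holds for every $k\ge1$.

Put $V_k:=d_{k+1}+(\tau-b)d_k$. Since $\eta\beta=\tau(\tau-b)$, inequality (11) is the same as $V_k\le\tau V_{k-1}$. Hence $d_{k+1}\le V_k\le\tau^kV_0$, which proves (8). $\square$

**Remark 1.** Theorem 1 contains [8, Theorem 1]. That theorem also assumes $\delta_{3s}<\delta^\sharp$ for a certain $\delta^\sharp\in(0,1)$, which serves to make the range (7) nonempty. It asserts (8) at step $k$ with probability $(1-e^{-cm})^k$. The case $k=0$ is trivial, and here one event of probability at least $1-e^{-cm}$ covers all $k$.

**Remark 2.** The estimate [8, Lemma 5], with the value $\varepsilon_0=10^{-3}$ used in the theorem, asserts that with high probability
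$$\frac1m\sum_i\langle a_i,x\rangle^2\,\mathbf 1\{\langle a_i,x\rangle\langle a_i,z\rangle\le0\}\le\frac{\theta^2}4\|z-x\|^2$$
for all $s$-sparse $z$ with $\|z-x\|\le\lambda_0\|x\|$. Take $s=2$, $\lambda_0=0.01$, $x=(1,0,\dots,0)^T$ and $z=(1,\lambda_0,0,\dots,0)^T$. By polar coordinates and the law of large numbers, as $m\to\infty$ the left side tends to
$$\frac2\pi\int_0^{\arctan\lambda_0}\sin^2t\,dt>2\cdot10^{-7}.$$
The right side is less than $1.3\cdot10^{-8}$, so the estimate fails with this constant. Lemma 3 is unaffected because it bounds sparse projections of $A^Tr(z)$ directly, without passing through $\|r(z)\|$.

The same argument gives the error bound of [8, Theorem 2]. We state the noise condition in the form in which it is used in that proof [8, (43) and (44)].

**Theorem 2** (The noisy case). *On the event and under the hypotheses of Theorem 1, let the data be $y=|Ax|+e$ instead, where*
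$$D\|e\|\le(1-b-\eta\beta)\lambda_0\|x\|,\qquad D:=\alpha\eta\sqrt{1+\delta_{2s}}+\frac{\sqrt{1+\delta_s}}{1-\delta_{2s}} .$$
*Then (8) holds with $D\|e\|/(1-\tau)$ added to its right side.*

**Proof of Theorem 2.** Steps 1 and 2 are unchanged. In Step 3, $g$ gains the term $A^T(e\odot\operatorname{sgn}(Ax^k))$. Any $j$ columns of $A$ form a matrix of norm at most $\sqrt{1+\delta_j}$, so this term has norm at most $\sqrt{1+\delta_j}\,\|e\|$ on any $j$ coordinates. The right side of (11) therefore gains $D\|e\|$. The noise condition preserves $d_{k+1}\le\lambda_0\|x\|$, and iterating $V_k\le\tau V_{k-1}+D\|e\|$ gives the claim. $\square$

### Finite Termination

For exact data we also recover the iteration count of [8, Theorem 3], provided at least one iteration is performed.

**Theorem 3.** *On the event and under the hypotheses of Theorem 1, let $x\ne0$. Let $\xi_1$ and $\xi_2$ be the smallest nonzero moduli of the entries of $x$ and $Ax$, respectively, and put*
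$$p:=1+\max\left\{\left\lceil\frac{\log\big(\sqrt2\lambda_0(1+\tau-b)\|x\|/(\eta\xi_1)\big)}{\log(1/\tau)}\right\rceil,\ \left\lceil\frac{\log\big(\lambda_0\theta(1+\delta_s)\|x\|^2/\xi_2^2\big)}{\log(1/\tau)}\right\rceil\right\}.$$
*For every $k\ge\max\{p,1\}$, the iterate $x^{k+1}$ equals whichever of $\pm x$ is nearer to $x^0$.*

**Proof of Theorem 3.** Keep the notation and choice of sign in the proof of Theorem 1. By (9), Step 3 and the choice of $p$,
$$P\le\frac{\sqrt2}\eta(bd_k+\eta\beta d_{k-1})\le\frac{\sqrt2}\eta\tau^kV_0<\xi_1 .$$
Hence $P=0$.

If $r(x^k)_i\ne0$, then $r(x^k)_i$ and $(Ah^k)_i$ both have sign opposite to $(Ax)_i$ and modulus at least $\xi_2$. So $r(x^k)\ne0$ would imply
$$\xi_2^2\le\langle r(x^k),Ah^k\rangle\le\theta d_k^2\le2\theta\tau^{k-1}\lambda_0^2\|x\|^2<\xi_2^2 .$$
Here we used (4), the bounds $d_k\le\lambda_0\|x\|$ and $d_k\le\tau^{k-1}V_0\le2\tau^{k-1}\lambda_0\|x\|$, and the choice of $p$. Therefore $g=0$, and (10) gives $d_{k+1}=0$. $\square$

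## 4. Conclusions

The local convergence theorem for SPR-HBHTP holds with the radius, parameter range and rate stated in [8]. Beyond the usual analysis of Hard Thresholding Pursuit, its proof needs only the convexity of (2) and a scalar tail bound in finitely many directions. The result concerns a fixed real signal and a sufficiently close initial point. We have not tried to optimize the universal constants $C$ and $c$.
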